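# Signaling Limits of Truthful Sealed-Bid Auctions for Crowdsourced Mobile Video Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract**—In crowdsourced mobile video streaming, a user auctions $K$ segment downloads to nearby users. The Vickrey-score auction of Tang et al. is truthful and efficient, but every bid contains $K$ prices. We ask how short the bids can be if an additive welfare loss $L$ is tolerated. We consider deterministic sealed-bid auctions, non-increasing marginal scores in $[0,1]$, and $1\le L\le K/C$ for a large constant $C$. With two bidders and no incentive constraints, $\Theta(\sqrt{K/L})$ bits per bid are necessary and sufficient. If the two-bidder auction is truthful and allocates every segment, as that of Tang et al. does, the answer becomes $\Theta(K/L)$. Leaving a few segments unused helps polynomially: for two bidders and $L\ge 11$, we construct a truthful auction with $O((K/L)^{3/4}\log(K/L))$ bits per bid. It cannot remove the cost of truthfulness, because every truthful auction with two or more bidders needs $\Omega((K/L)^{2/3}/\log(K/L))$ bits. The exact exponent with unused segments remains open.

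## I. Introduction

### A. Background and Motivation

In a crowdsourced mobile streaming system, a user with an idle cellular link downloads video segments for his neighbors. Tang et al. [1] allocate these downloads by auction. Running one auction per segment causes much signaling, so their Vickrey-score auction sells $K$ segments at once. It is truthful and maximizes social welfare when marginal scores are non-negative and non-increasing.

The number of auctions falls by a factor of $K$, but each bid now has $K$ prices and a triangular matrix of bitrates. The matrix is easy to remove, since winners can name their bitrates afterwards. The question is whether the prices can also be compressed.

There is reason to hope so. A concave score function with slopes in $[0,1]$ can be described within error $L$ using $O(\sqrt{K/L})$ bits. However, a bidder may gain by sending an inaccurate description, and it is unclear whether payments can prevent this.

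### B. Solution Approach and Contribution

We prove that they cannot. Suppose that one bid stands for two types whose marginal scores differ over a short window. We then find a point where the allocation jumps. By crossing this jump back and forth, we lower one bidder's scores step by step while he keeps his segments, until the welfare guarantee fails.

Table I summarizes the results. They concern deterministic sealed-bid auctions with non-increasing marginal scores in $[0,1]$ and large $K/L$. Our key contributions are as follows:

- *Tight Bound under Full Allocation:* With two bidders and $L\ge1$, truthfulness squares the required bid length. For $L<1/2$, a bound of $\Omega(K)$ holds for any number of bidders, even if segments may be discarded. At that accuracy, the price vector of [1] has optimal order.
- *Benefit of Discarding:* With two bidders and $L=11$, full allocation needs $\Omega(K)$ bits. Leaving at most four segments unused reduces this to $O(K^{3/4}\log K)$.
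- *Separation for All Truthful Auctions:* For $L\ge1$ and any fixed number of bidders, truthful bids must be polynomially longer than non-truthful ones, whatever the allocation and payment rules.

**Table I. Communication for two bidders with non-increasing marginal scores**

| Reference | Auctions covered | Loss | Bits |
|---|---|---|---|
| [7] | Normalized, dominant-strategy, possibly interactive | $0$ | $\Omega(K\log K)$ |
| Theorem 1 | Sealed-bid, no incentives | $L\ge1$ | $\Theta((K/L)^{1/2})$ |
| Theorem 2 | Sealed-bid, truthful, full allocation | $L\ge1$ | $\Theta(K/L)$ |
| Theorems 3, 4 | Sealed-bid, truthful, discarding allowed | $L\ge11$ | $\tilde\Omega((K/L)^{2/3})$, $\tilde O((K/L)^{3/4})$ |

Section II reviews related work, and Section III gives the model. Section IV treats auctions without incentives, Section V full allocation, and Section VI discarding. Section VII concludes.

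## II. Related Work

### A. Multi-Dimensional Auctions

Che [2] introduced the second-score auction, and Asker and Cantillon [3] showed how a bidder's optimized score summarizes his type. Tang et al. [1] extended this approach to many segments. They evaluate overhead by simulation, with a fixed cost per auction, and do not bound the length of a bid.

### B. Communication in Auctions

Nisan and Segal [4] studied the communication needed for efficient allocation. Blumrosen et al. [5] studied single-item auctions with short bids.

The closest work is by Dobzinski, Ron and Vondrák [7]. For $K$ identical items and decreasing marginal values, they prove that exact welfare maximization in dominant strategies needs $\Omega(K\log K)$ bits. They also give a dominant-strategy $(1-\varepsilon)$-approximation with polynomially many value queries. Their lower bound allows interaction but requires exact efficiency, whereas ours allow a loss but require sealed bids. Some such restriction is needed, since binary search is efficient in ex-post equilibrium with polylogarithmic communication [7].

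Other hardness results concern heterogeneous items [8], [9], a specially constructed multi-unit domain [10], or maximal-in-range mechanisms for general multi-unit valuations [6]. We know of no earlier separation of truthful from non-truthful approximation for decreasing marginal values.

Three of our tools have precedents. Mechanism 1 is a routine combination of bundling [6], [7] and threshold bids [5]. Mechanism 2 penalizes quantities that are not round, an idea used in the randomized mechanisms of [11], [12]. The comparison step in Appendix B adapts a standard argument from proofs of Roberts' theorem [13].

## III. System Model

### A. Bidder Model

A downloader sells $K$ segments to $M\ge2$ bidders. Under the efficient score function of [1], bidder $m$'s score $\phi_m(\kappa)$ for $\kappa$ segments is his utility minus the downloading cost, at the best bitrates. We adopt Assumption 1 of [1] and normalize the scale. A *type* is thus any sequence of marginal scores
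$$1\ge S^m_1\ge\dots\ge S^m_K\ge0,\qquad \phi_m(\kappa)=\sum_{i\le\kappa}S^m_i .$$
A winner chooses his bitrates after the allocation and reimburses the downloading cost. His payoff is $\phi_m(\kappa_m)-\pi_m$, where $\pi_m$ is the remaining payment, of either sign. The social welfare is $\sum_m\phi_m(\kappa_m)$.

Every strictly decreasing type occurs in the model of [1]: take one bitrate, zero cost and a suitable buffer filling gain. Our lower bounds also hold on these types alone. To see this, let type $S$ bid as the type $(1-\tau)S_i+\tau/(i+1)$, absorb the public term into the payments, and rescale. This preserves truthfulness, and it increases the loss negligibly for small $\tau>0$.

### B. Sealed-Bid Auction

**Definition 1.** In an auction with *bid length* $B$, each bidder sends one $B$-bit string, chosen by a prescribed strategy from his own type. A deterministic rule maps the bids to payments and to quantities with $\sum_m\kappa_m\le K$. The auction

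- has *loss* $L$ if its welfare is always within $L$ of the optimum;
- is *truthful* if the prescribed strategies are dominant;
- has *full allocation* if $\sum_m\kappa_m=K$ always.

### C. Problem Formulation

We seek the least $B$ for given $K$ and $L$. Throughout, $K\ge C\max\{L,1\}$ for a sufficiently large absolute constant $C$, which we do not optimize. A $(1-\varepsilon)$-approximation has loss at most $\varepsilon K$, so the lower bounds apply to it with $L=\varepsilon K$.

## IV. Benchmark without Incentives

### A. Two-Bidder Instances

All lower bounds use the following instances. Fix an auction with loss $L$, and let $E=\max\{10,\lceil20L\rceil\}$. Bidders $3,\dots,M$ have zero scores. Given a *center* $p\in[-\frac12,\frac12]$, describe bidders 1 and 2 by vectors $a,b\in[-4,4]^K$:
$$S^1_i=\tfrac34+\tfrac{p+a_i}{20},\qquad S^2_{K+1-i}=\tfrac34+\tfrac{p+b_i}{20}.$$
Then $a$ is non-increasing, $b$ is non-decreasing, and all these scores lie in $[\frac12,1]$. One can picture the segments on a line, with bidder 1 served from the left and bidder 2 from the right.

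Intervals below contain integers only. Write $c(s,s']=\sum_{s<i\le s'}c_i$, and put
$$X(a,b)=\kappa_1,\qquad Y(a,b)=K-\kappa_2,\qquad W(s)=(a-b)(0,s].$$

Splitting the line at $s$ gives welfare $W(s)/20$ plus a constant. Each segment that neither bidder receives costs at least $\frac12$, so $0\le Y-X\le2L$. Set $D=0$ if $L<\frac12$, or if $M=2$ and allocation is full. Otherwise set $D=E$. Then:

- **(P1)** $|X-Y|\le D$.
- **(P2)** $W(X)$ and $W(Y)$ are at least $\max_sW(s)-E$.

If the auction is truthful, adding two incentive constraints also gives:

- **(P3)** If $X(a,b)=s<s'=X(a',b)$, then $(a'-a)(s,s']\ge0$.
- **(P4)** If $Y(a,b)=s<s'=Y(a,b')$, then $(b'-b)(s,s']\le0$.

*Reflection* replaces each vector $c$ by $(-c_{K+1-i})_i$ and each outcome $s$ by $K-s$. It preserves (P1)–(P4).

**Definition 2 (Confusion).** An $(\ell,\Delta)$-*confusion* consists of a center, integers $K/4\le j_0<j_1\le3K/4$ with $j_1-j_0=\ell$, and types $a^+,a^-\in[-1,1]^K$. The two types give the same $X$ and $Y$ against every $b$, although
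$$a^+\ge\Delta\ \text{ on }[1,j_1],\qquad a^-\le-\Delta\ \text{ on }(j_0,K].$$

Reflection maps a confusion to a confusion, with $a^+$ and $a^-$ exchanged.

**Lemma 1 (Counting).** If there is no $(\ell,\Delta)$-confusion, then $B\ge\min\{\frac K{2\ell},\frac1{2\Delta}\}-2$.

*Proof.* Place $n=\lfloor\min\{\frac K{2\ell}-1,\frac1{2\Delta}\}\rfloor$ consecutive windows of length $\ell$ in $[K/4,3K/4]$. With center $0$, let $a$ equal $p_h\pm\Delta$ on window $h$, where $p_h=\frac12-(2h-1)\Delta$. Let $a$ equal $\frac12$ before the windows and $-\frac12$ after them. This gives $2^n$ non-increasing vectors. If two that differ on window $h$ sent the same bid, they would form a confusion with center $p_h$. ∎

### B. Optimal Bid Length

**Theorem 1.** For fixed $M$ and $L\ge1$, the least bid length of an auction with loss $L$, not necessarily truthful, is $\Theta(\sqrt{K/L})$. The upper bound holds with full allocation.

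*Proof.* By Bronshtein's theorem [14], the concave 1-Lipschitz functions on $[0,1]$ that vanish at $0$ have a sup-norm $\varepsilon$-net of size $2^{O(\varepsilon^{-1/2})}$. Each bidder can therefore describe $\phi_m$ within $L/(2M)$ using $O(\sqrt{MK/L})$ bits. The best full allocation for these descriptions has loss at most $L$.

Conversely, test a confusion against $b=0$. By (P2), $X\ge j_1-E/\Delta$ and $X\le j_0+E/\Delta$, so $\Delta\ell\le2E$. Apply Lemma 1 with $\ell=\lceil2\sqrt{KE}\rceil$ and $\Delta=\ell/K$. ∎

## V. Truthful Auctions with Full Allocation

### A. Auction Mechanism

**Mechanism 1 (Rounded Vickrey-Score Auction).** Let $d=\lfloor L/(2M)\rfloor+1$, $n=\lfloor K/d\rfloor$ and $\theta=L/(2K)$. Bidder 1 receives $K-nd$ segments for free.

1. *Bid:* Each bidder divides his next $nd$ segments into blocks of size $d$. He reports each block's average marginal score, rounded down to a multiple of $\theta$.
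2. *Allocation Rule:* The $n$ highest reports win one block each. Ties favor the lower bidder index, then the lower block index.
3. *Payment Rule:* For his $h$th block, a winner pays $d\,t_h$. Here $t_h$ is the least non-negative multiple of $\theta$ that beats the $(n-h+1)$th highest report of the others.

**Proposition 1.** For $L>0$, Mechanism 1 is truthful, has full allocation and loss $L$, and has bid length $O(MK/L)$.

The proof is in Appendix A.

### B. Lower Bound

Fix a truthful auction, and suppose that it has an $(\ell,\Delta)$-confusion. Let $k$ be an integer, and assume
$$50E\le k\le\ell,\qquad \Delta\ge20E/K,\qquad \Delta\ell\le E. \tag{1}$$
For a *level* $A\in[0,2]$, define
$$\Lambda=6+\ln\frac KE,\qquad \delta_A=\frac{(A+\Delta)\Delta k}{10^5E\Lambda}.$$
A *test* is a type $b\in[-2,2]^K$. We write $X(b)$ and $Y(b)$ for its outcomes against $a^\pm$.

**Lemma 2 (No Jumps).** Let $i\ge j_0$. Suppose that two tests are at least $A-\delta_A$ on $(i,K]$ and differ by at most $\delta_A$ in every coordinate. If their outcomes $Y$ both lie in $[i+k,\,j_1-D]$, then these outcomes differ by at most $7D$.

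This is the main step, and its proof is in Appendix B. Intuitively, bidder 2 is almost indifferent across a jump. Bidder 1 is not, because $a^+$ and $a^-$ accept the same outcomes. Each round trip across the jump therefore lets us weaken bidder 1 much more than bidder 2, without changing who receives the segments on the left.

**Definition 3 (Span).** A *span* of level $A$ is a triple $(i,s,s')$ with $i\ge j_0$ and $i+k\le s<s'\le j_1-2E$. Each of $s,s'$ must equal $Y(b)$ for some test $b$ that is at least $A$ on $(i,K]$. The *length* of the span is $s'-s$.

**Lemma 3 (Long Span).** If $\ell=16R$ for an integer $R\ge k$, then, possibly after reflection, there is a span of level $0$ and length at least $R$.

**Lemma 4 (Short Spans).** If $D=0$, every span has length at most $E$. If $D=E$ and $\Delta k^2\ge10^6E^2\Lambda$, every span of level $0$ has length at most $6k\Lambda$.

The proofs are in Appendices C and D.

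**Theorem 2.** (a) For $M=2$ and $L\ge1$, the least bid length of a truthful full-allocation auction with loss $L$ is $\Theta(K/L)$.

(b) For every $M\ge2$, every truthful auction with loss $L<\frac12$ has bid length $\Omega(K)$, even if it may discard segments.

*Proof.* Proposition 1 gives the upper bound in (a). In both parts $D=0$. Take $k=R=50E$, $\ell=16R$ and $\Delta=20E/K$, so that (1) holds for $K\ge16000E$. A confusion would make Lemmas 3 and 4 contradict each other. Lemma 1 now gives $B=\Omega(K/E)$. ∎

In particular, a truthful sealed-bid $(1-\varepsilon)$-approximation needs $\Omega(1/\varepsilon)$ bits when $K=\lfloor1/(3\varepsilon)\rfloor$.

## VI. Mechanism Modification: Discarding Segments

Under full allocation, the two bidders must choose exactly the same split. A small reserve of segments lets their choices differ slightly. We combine such a reserve with a convex surcharge that keeps the choices close.

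### A. Auction Mechanism

Let $M=2$ and $L\ge11$, and put
$$d=\lfloor L/11\rfloor,\qquad n=\lfloor K/d\rfloor-2,\qquad \gamma=\lceil n^{1/4}\rceil,\qquad \theta=\gamma^{-3},\qquad \mu=2\gamma\theta .$$
For this mechanism, segments are sold in blocks of $d$, and scores and payments are divided by $d$. For $1\le i\le n$, let $a_i$ be the average marginal score of bidder 1's $i$th block. Let $b_i$ be that of bidder 2's $(n+1-i)$th block. Again $W(s)=(a-b)(0,s]$.

A position $s\in\{0,\dots,n\}$ is a *checkpoint* if $s\equiv n\pmod\gamma$. For $s<n$, let $z(s)$ be the first checkpoint above $s$, and let $e(s)=z(s)-s$. Positions with the same $z(s)$ form a *leg*. We use the following quantities:

- The mesh $\theta_s$ is $\theta/\gamma$ at checkpoints and $\theta$ elsewhere.
- $\bar a(s)$ and $\bar b(s)$ are the means of $a$ and $b$ on $(s,z(s)]$. Rounding them down to multiples of $\theta_s$ gives $\hat a(s)$ and $\hat b(s)$.
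- $H(s)=\mu(\gamma-e(s))^2$. The *surcharge* $\sigma(s)$ is $H(s)$ rounded up to a multiple of $e(s)\theta_s$.

The surcharge rises along each leg and drops to zero at the next checkpoint. Define prices by $P(0)=Q(n)=0$ and
$$P(z(s))-P(s)=e(s)\hat b(s)-\sigma(s),$$
$$Q(z(s))-Q(s)=e(s)\big(\hat a(s)+\theta_s\big)+\sigma(s).$$
All price differences are multiples of $\theta$. The bidders' payoffs at position $s$ are
$$F_1(s)=a(0,s]-P(s),\qquad F_2(s)=b(s,n]+Q(s).$$
Call $s<n$ *active* if $\hat b(s)>\hat a(s)+\sigma(s)/e(s)$.

**Mechanism 2 (Checkpoint Auction).**

1. *Bid:* Bidder 1 reports every $\hat a(s)$. He also reports every sum $a(s,s+g]$ with $g\in\{1,2\}$, rounded down to a multiple of $\theta$. Bidder 2 does the same for $b$. A string that no type produces is read as the zero type's bid.
2. *Allocation Rule:* If no position is active, set $X=Y=n$. Otherwise, let $G$ be the first leg with an active position. Let $X$ be the largest maximizer of $F_1$ on $G$, and $Y$ the smallest maximizer of $F_2$ on $G$. The bidders receive $X$ and $n-Y$ blocks.
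3. *Payment Rule:* The bidders pay $P(X)$ and $-Q(Y)$.

### B. Truthfulness and Efficiency

**Proposition 2.** The bids determine $X$ and $Y$. These positions maximize $F_1$ and $F_2$, respectively, over $\{0,\dots,n\}$. Moreover, $|X-Y|\le2$ and $W(X)\ge\max_sW(s)-3$.

The proof is in Appendix E. The rounding makes the bidders agree exactly on the leg, and the surcharge makes them agree approximately within it.

**Theorem 3.** For $M=2$ and $L\ge11$, Mechanism 2 is truthful and has loss $L$. Its bid length is $O((K/L)^{3/4}\log(K/L))$, and it leaves fewer than $5\lfloor L/11\rfloor$ segments unused.

*Proof.* The mechanism allocates between $n-2$ and $n+2$ blocks. It is therefore feasible and leaves fewer than $5d$ segments unused. Each bidder's prices depend only on the other's bid, and his prescribed bid obtains his best position at these prices. Hence it is truthful.

Since $K-nd<3d$, some split of $n$ blocks leaves each bidder less than $3d$ segments short of an optimal allocation. This costs at most $6d$. By Proposition 2, choosing $X$ costs at most $3d$ more, and the difference between $X$ and $Y$ at most $2d$ more. The total is at most $11d\le L$.

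The sequence $\bar a(s)$ is monotone in $s$. Thus the reports $\hat a(s)$ away from checkpoints, and the rounded sums, form three monotone sequences with $O(\gamma^3)$ possible values. Listing the positions where they change takes $O(\gamma^3\log n)$ bits. The $O(\gamma^3)$ reports at checkpoints take $O(\log n)$ bits each. The same holds for bidder 2. ∎

### C. Lower Bound

**Theorem 4.** For every $M\ge2$ and $L\ge1$, every truthful auction with loss $L$ has bid length
$$\Omega\!\left(\frac{(K/L)^{2/3}}{\log(K/L)}\right).$$

*Proof.* Property (P1) always holds with $D=E$. Take
$$k=\lceil100(KE^2)^{1/3}\rceil,\qquad R=\lceil7k\Lambda\rceil,\qquad \ell=16R,\qquad \Delta=k\Lambda/K .$$
Then $\Delta k^2\ge10^6E^2\Lambda$ and $\Delta\ell=O(E\Lambda^2(E/K)^{1/3})$, so (1) holds for large $K/E$. Lemmas 3 and 4 exclude a confusion. Lemma 1 gives $B=\Omega(K/(k\Lambda))$. ∎

## VII. Conclusion

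For two bidders and full allocation, rounding the Vickrey-score auction gives the shortest truthful bids up to a constant factor. Shorter bids require giving up truthfulness or discarding segments, and discarding recovers only part of the difference. We have not determined the optimal exponent with discarding, which lies between $2/3$ and $3/4$ for two bidders. Our lower bounds do not cover randomized or interactive auctions.

## Appendix

### A. Proof of Proposition 1

A bidder's $h$th block wins exactly when its report is at least $t_h$. Since $t_h$ is a multiple of $\theta$, the prescribed bid wins it exactly when its true average is at least $t_h$. The averages are non-increasing in $h$. The thresholds are non-decreasing and do not depend on his bid. So the prescribed bid is optimal.

Rounding an optimal allocation down to whole blocks costs at most $M(d-1)\le L/2$. Rounding the reports costs at most $\theta K=L/2$. A bid is a monotone sequence of length $n$ with $\lfloor1/\theta\rfloor+1$ possible values, so there are at most $2^{n+1/\theta}$ bids. Finally, $n\le2MK/L$. ∎

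### B. Proof of Lemma 2

**Comparison step.** Let $a,a'\in(-4,4)^K$. Suppose that
$$s=X(a,b)<s'=X(a',b')\qquad\text{and}\qquad(a-a')(s,s']>0 .$$
We claim that there are $t,t'$, within $D$ of $s,s'$ respectively, such that
$$t<t'\ \Longrightarrow\ (b-b')(t,t']\ge0. \tag{2}$$

Choose $c$ strictly between the means of $a'$ and $a$ on $(s,s']$. Let $a''$ equal $4$ on $[1,s]$, $c$ on $(s,s']$, and $-4$ afterwards. Since $a$ is non-increasing, $(a''-a)(s,x]<0$ for every $x>s$. Also $(a''-a)(x,s]>0$ for every $x<s$. By (P3), $X(a'',b)=s$, and symmetrically $X(a'',b')=s'$. Take $t=Y(a'',b)$ and $t'=Y(a'',b')$, and apply (P1) and (P4).

Below, *comparing* two profiles means applying (2), with the profile of smaller outcome named first.

**Construction.** Suppose that the lemma fails, and write $\delta=\delta_A$. By (P1), we can name the tests $b^+,b^-$ so that $u=X(b^+)$ and $w=X(b^-)$ satisfy
$$i+k-D\le u<w\le j_1,\qquad r:=w-u-4D\ge D+1 .$$
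Put $i_1=i+2E$, $N=(i_1,u-D]$ and $I=(u-D,w+D]$. Then $|N|\ge k/2$, $|I|\le7r$ and $u-3D>i_1$.

Let $\rho=\Delta r/(32E)$, which is at most $1/32$ by (1). Define
$$\lambda_0=1,\qquad \lambda_{n+1}=\lambda_n-\rho\max\{\lambda_n,E/K\}.$$
Let $T$ be the first index with $\lambda_T<-4E/K$. The sequence decreases geometrically until it reaches $E/K$, and linearly afterwards. Hence $T\le\Lambda/\rho$ and $\lambda_{T+1}\ge-5E/K$.

Put $\beta=A/2-\Delta/4$, $\eta=48\delta r/k$ and $c_n=A-2\delta-n\eta$. We have $c_{2T}\ge\beta$, because
$$2\delta+2T\eta\le2\delta+\frac{3072\,\delta E\Lambda}{\Delta k}\le\frac{A+\Delta}4\le A-\beta .$$

Define profiles $V_n$ for $0\le n\le T$ and $U_n$ for $0\le n<T$ by the following tables.

| Bidder 1 | $[1,i_1]$ | $(i_1,u+2D]$ | $(u+2D,w]$ | $(w,K]$ |
|---|---|---|---|---|
| $V_n$ | $\beta+\lambda_n$ | $-\Delta/2$ | $-3\Delta/4$ | $-3$ |
| $U_n$ | $\beta+\lambda_{n+2}$ | $-\Delta/2$ | $-\Delta/2$ | $-3$ |

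| Bidder 2 | $[1,i_1]$ | $N$ | $(u-D,u+D]$ | $(u+D,w+D]$ | $(w+D,K]$ |
|---|---|---|---|---|---|
| $V_n$ | $\beta$ | $c_{2n}$ | $b^--\delta$ | $b^--\delta$ | $3$ |
| $U_n$ | $\beta$ | $c_{2n+1}$ | $b^+$ | $b^++\delta$ | $3$ |

These are valid types with entries in $(-4,4)$. For bidder 1, monotonicity follows from $\beta+\lambda_{T+1}\ge-\Delta/4-5E/K\ge-\Delta/2$. For bidder 2, it follows from $\beta\le c_n\le A-2\delta\le b^\pm-\delta$ on $I$.

**Locating the outcomes.** Call a profile *good* if its outcome $X$ is at least $i+D$. We claim that
$$U_n\text{ good}\ \Rightarrow\ |X(U_n)-u|\le2D,\qquad V_n\text{ good}\ \Rightarrow\ X(V_n)\ge w-2D. \tag{3}$$
Write $(a,b)$ for the profile in question. Note that $a>a^-$ on $(j_0,w]$ and $a<a^+$ on $(u,K]$. There are three cases to exclude.

- If $i+D\le X(U_n)<u-2D$, compare $U_n$ with $(a^-,b^+)$. Then $i\le t<u-D\le t'\le u+D$. But $b\le b^+$ on $(i,u+D]$, strictly at $u-D$. This contradicts (2).
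- If $X(U_n)>u+2D$, compare $(a^+,b^+)$ with $U_n$. Then $u-D\le t\le u+D<t'$. But $b\ge b^+$ on $(u-D,K]$, strictly after $u+D$. This contradicts (2).
- If $i+D\le X(V_n)<w-2D$, compare $V_n$ with $(a^-,b^-)$. Then $i\le t<t'\le w+D$. But $b<b^-$ on $(i,w+D]$, which contradicts (2).

**Induction.** Since $\lambda_0=1$, (P2) gives $X(V_0)\ge i_1-E$. So $V_0$ is good. Superscripts $U$ and $V$ below indicate the profile to which a vector belongs.

*If $V_n$ is good, then so is $U_n$.* Otherwise let $s=X(U_n)<i+D$, and let $s'=X(V_n)\ge w-2D$. By (P2) and $i_1-s\le K$,
$$(i_1-s)\max\{\lambda_{n+2},E/K\}\le E .$$
Each step reduces $\max\{\lambda_n,E/K\}$ by at most a fraction $\rho$. Hence $\lambda_n-\lambda_{n+2}\le4\rho\max\{\lambda_{n+2},E/K\}$, and
$$(a^U-a^V)(s,s']\ge\frac{\Delta r}4-4\rho E=\frac{\Delta r}8>0 .$$
Compare $U_n$ with $V_n$. The interval $(t,t']$ contains $N$, and $0\le b^U-b^V\le3\delta$ on $I$. Therefore
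$$(b^U-b^V)(t,t']\le-\eta|N|+3\delta|I|\le-24\delta r+21\delta r<0,$$
which contradicts (2).

*If $U_n$ is good, then so is $V_{n+1}$.* Otherwise let $s=X(V_{n+1})<i+D$, and let $s'=X(U_n)\in[u-2D,u+2D]$. Then
$$(a^V-a^U)(s,s']=(\lambda_{n+1}-\lambda_{n+2})(i_1-s)>0 .$$
Compare $V_{n+1}$ with $U_n$. We get $t\le i_1<t'$. But $b^V\le b^U$ everywhere, strictly at $i_1+1$. This contradicts (2).

**Contradiction.** Thus $V_T$ is good, and (3) gives $X(V_T)>i_1\ge K/4$. In this profile, $a-b=\lambda_T$ on $[1,i_1]$ and $a<b$ afterwards. Hence
$$W(X(V_T))\le\lambda_Ti_1<-E=W(0)-E,$$
which contradicts (P2). ∎

### C. Proof of Lemma 3

Since $a^\pm\in[-1,1]^K$, (P2) gives the following fact. If a test equals $-2$ on $[1,x]$ and $2$ on $(x',K]$, then
$$x-E\le Y\le x'+E. \tag{4}$$

Put $x_h=j_0+hR$. Let $\psi(g,h)$ be the outcome $Y$ of the test that equals $-2$ on $[1,x_g]$, $0$ on $(x_g,x_h]$, and $2$ afterwards. After reflection if necessary, $\psi(1,15)\ge x_8$. By (4), also $\psi(1,15)\le j_1-2E$.

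Suppose that $\psi(g,6)\ge x_g+k$ for some $g\in\{1,4\}$. Then $(x_g,\psi(g,6),\psi(1,15))$ is a span of level $0$ and length at least $2R-E\ge R$.

Otherwise,
$$x_1-E\le\psi(1,6)<x_2,\qquad x_4-E\le\psi(4,6)<x_5\le x_6-k .$$
Both tests are at most $0$ on $[1,x_6]$. After reflection, $(K-x_6,\,K-\psi(4,6),\,K-\psi(1,6))$ is a span of level $0$ and length at least $R$. ∎

### D. Proof of Lemma 4

Take a span $(i,s,s')$ of level $A$, and write $\delta=\delta_A$. For $q\in[A-\delta,2]$, let $b^q$ equal $-2$ on $[1,i]$, $A-\delta$ on $(i,s]$, $q$ on $(s,s']$, and $2$ afterwards.

On $[1,s]$, the test $b^q$ is at most the test that witnesses $s$, and it is strictly smaller at $s$. So (P4) gives $Y(b^q)\ge s$. The same argument gives $Y(b^{A-\delta})\ge s'$. By (4), $Y(b^q)\le s'+E\le j_1-D$ and $Y(b^2)\le s+E$. Lemma 2 therefore applies to this family, and changing $q$ by at most $\delta$ changes $Y(b^q)$ by at most $7D$.

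If $D=0$, then $Y(b^q)$ is constant, so $s'\le s+E$.

Now let $D=E$, suppose that $s'-s>4k$, and put $A'=2A+\Delta$. Raising $q$ from $A-\delta$ to $\min\{A',2\}$ takes at most $(A+\Delta)/\delta+2$ steps of size at most $\delta$. This lowers $Y$ by at most
$$7E\left(\frac{10^5E\Lambda}{\Delta k}+2\right)\le0.7k+14E<k .$$
Since $s'-k>s+E\ge Y(b^2)$, it follows that $A'<2$.

As $q$ continues from $A'$ to $2$, the outcome passes from at least $s'-k$ to at most $s+E$, in steps of at most $7E\le k$. It therefore visits both $[s'-2k,s'-k]$ and $[s+k,s+2k]$. All these tests are at least $A'$ on $(s,K]$. We obtain a span of level $A'$, with first entry $s$, that is shorter by at most $4k$.

Starting from level $0$, $n$ repetitions reach level $(2^n-1)\Delta$, which must remain below $2$. So the original length is at most $4k\lceil\log_2(3/\Delta)\rceil$. By (1), this is at most $6k\Lambda$. ∎

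### E. Proof of Proposition 2

For $s<n$, abbreviate $z=z(s)$ and $e=e(s)$. The prices give
$$F_1(s)-F_1(z)=e\big(\hat b(s)-\bar a(s)\big)-\sigma(s),$$
$$F_2(s)-F_2(z)=e\big(\bar b(s)-\hat a(s)-\theta_s\big)-\sigma(s).$$
The numbers $\hat a(s)$, $\hat b(s)$ and $\sigma(s)/e$ are multiples of $\theta_s$. Hence
$$s\text{ is active}\iff F_1(s)>F_1(z)\iff F_2(s)\ge F_2(z). \tag{5}$$
Moreover, for $m=1,2$,
$$F_m(s)-F_m(z)=W(s)-W(z)-H(s)-\nu_m(s), \tag{6}$$
where the rounding error satisfies $0\le\nu_m(s)<\mu$. At checkpoints, $H(s)=0$ and $\nu_m(s)\le\theta$.

**Choice of the leg.** If no position is active, (5) shows that $n$ maximizes both payoffs. Otherwise, let $s_0\in G$ be active, and put $z_0=z(s_0)$. By (5), no position before $G$ is better for either bidder than the first position of $G$.

Since $s_0$ is active,
$$\bar b(s_0)-\bar a(s_0)>\sigma(s_0)/e(s_0)\ge0 .$$
So $W$ decreases from $z_0$ onwards.

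Every checkpoint $s\in[z_0,n)$ is active. If $s_0$ is a checkpoint, this follows from the monotonicity of $a$ and $b$. If it is not, then $\sigma(s_0)/e(s_0)\ge\theta$. In that case $\bar b(s)-\bar a(s)>\theta\ge\theta_s$, and so $\hat b(s)>\hat a(s)$.

Thus both payoffs are non-increasing along the checkpoints from $z_0$ onwards. For any other position $s>z_0$, let $s^-$ be the preceding checkpoint. By (6),
$$F_m(s)-F_m(s^-)\le-H(s)+\theta\le-\mu+\theta<0 .$$
No position after $G$ is therefore better than $z_0$, and $F_m(z_0)\le F_m(s_0)$. Both payoffs attain their global maxima in $G$.

**Choice within the leg.** On $G$, the payoff $F_m$ equals $W-H-\nu_m$ plus a constant. The function $W-H$ has second differences at most $-2\mu$. Let $s^*$ maximize it on $G$. If $|s-s^*|\ge2$, one step toward $s^*$ raises $W-H$ by at least $2\mu$, and so strictly raises both payoffs. Hence $X$ and $Y$ lie within $1$ of $s^*$, and $|X-Y|\le2$.

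It also follows that $X$ is the unique position of $G$ that beats every other position of $G$ within distance $2$, with ties going to the larger position. Each such comparison asks whether $a(s,s+g]\ge P(s+g)-P(s)$ for some $g\in\{1,2\}$. The right side is a multiple of $\theta$, so the rounded sums in the bid decide it. The same argument determines $Y$, with ties going to the smaller position.

**Welfare.** Sum (6) from $s$ along the checkpoints up to $n$. The first leg contributes $H(s)+\nu_1(s)\le\mu\gamma^2=2$. The remaining legs contribute at most $\theta n/\gamma\le1$. Hence $F_1(s)-F_1(n)$ lies between $W(s)-W(n)-3$ and $W(s)-W(n)$. Since $X$ maximizes $F_1$, we get $W(X)\ge\max_sW(s)-3$. ∎
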